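# A square-root improvement of the delayed-state bounds for POMDPs with non-negative rewards, and a matching limit under SETH

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how tightly the maximal expected utility of a partially observable Markov decision problem (POMDP) can be enclosed when there is too little time to compute it.

Nilsson and Höhle (2001) proposed an anytime answer. They represent the POMDP by a limited memory influence diagram (LIMID) and disclose each hidden state to the agent after a delay of $m$ stages. The resulting upper bound is non-increasing in $m$ and becomes exact when $m$ reaches the horizon. It converges quickly on their robot example, but they give no guarantee for intermediate delays. Up to discounting and the treatment of the first stages, the delays $0$, $1$ and $2$ give the bounds of Littman *et al.* (1995), Hauskrecht (2000) and Krale *et al.* (2025). Each further stage of delay multiplies the cost by the number $b$ of action-observation pairs, so it matters whether this time could be spent better.

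We prove three results. Throughout, utilities are non-negative, there are $n$ states and $k$ stages, and $r=\lfloor k/(m+1)\rfloor$. Running times are stated here up to polynomial factors.

Firstly, the delayed-state bound exceeds the true value by a ratio of at most $n^r$, and the ratio $(n-1)^r$ occurs. Secondly, in the same time $b^m$, a different procedure returns an upper bound and a strategy that are within a ratio $2n^{r/2}$ of each other. Thirdly, if the Strong Exponential Time Hypothesis (SETH) holds, the square root cannot be improved. More precisely, fix $\gamma>0$ such that $2\gamma$ is not an integer. Under SETH, the best exponent $\mu$ for which the ratio $n^\gamma$ can be guaranteed in time $b^{\mu k}$ is

$$\mu=\frac{1}{\lceil 2\gamma\rceil}.$$

The delayed-state bounds need $\mu=1/(\lfloor\gamma\rfloor+1)$.

It is known that finite-horizon POMDPs are PSPACE-hard (Papadimitriou and Tsitsiklis 1987), and that no constant ratio is attainable in polynomial time unless P = PSPACE (Lusena *et al.* 2001). Golowich *et al.* (2022) give nearly matching time bounds for additive error under an observability assumption. For products of matrices, which correspond to problems without observations, losses of $n$ and $\sqrt n$ per block are familiar from the joint spectral radius (Blondel and Nesterov 2005; Ahmadi *et al.* 2014). We know of no earlier result that determines the trade-off between ratio and time for general POMDPs.

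Our hardness proof builds on two established ideas. One is the link between small-space verifiers and products of stochastic matrices (Condon 1993). The other is the use of proof systems to derive hardness of approximation from SETH (Abboud *et al.* 2017; Chen *et al.* 2019). The usual target of such reductions is the maximum inner product problem. There, roughly speaking, any ratio that is a fixed power of the dimension already permits a polynomial saving over exhaustive search (Chen 2018). We need hardness up to the power $1/2$. The new ingredient is a verifier whose tests share their random keys along a binary tree.

## 2 POMDPs and their coverings

### 2.1 LIMID representation

At stage $t=1,\dots,k$ the system is in a hidden state $s_t$, which has $n\ge2$ possible values. The agent receives an observation $o_t\in O$ drawn from $P_t(\cdot\mid s_t)$ and takes a decision $d_t\in A$. The next state is drawn from $P_t(\cdot\mid s_t,d_t)$. The first state has distribution $\pi$, and the total utility is $\sum_{t=1}^{k+1}u_t(s_t)$, where $u_t\ge0$. We put $b=|A||O|$ and assume $b\geq 2$.

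Let $\mathcal L$ be the LIMID (Lauritzen and Nilsson 2001) in which $d_t$ has parents $o_1,d_1,\dots,d_{t-1},o_t$. Its maximal expected utility is $\mathrm{EU}(\mathcal L)$. All table entries are rational, and $|\mathcal L|$ is the number of bits needed to list the tables of all stages.

A *covering* of a LIMID is obtained by adding arcs into decision nodes, which cannot lower the maximal expected utility. For $0\le m\le k$, Procedure 2 of Nilsson and Höhle evaluates the covering $\mathcal L^m$ with the added arcs $s_t\to d_{t+m}$. For $t>m$ the decision $d_t$ then needs only the parents $s_{t-m},d_{t-m},o_{t-m+1},\dots,d_{t-1},o_t$, and these have $nb^m$ configurations.

### 2.2 Notation and terminology

A row vector $x\in\mathbb R^n_+$ stands for an unnormalized distribution of the state, and $e_i$ is the $i$th unit vector. A *value function* is a function on $\mathbb R^n_+$ of the form $W(x)=\max_\alpha\langle\alpha,x\rangle$, where $\alpha$ runs through a finite non-empty set of non-negative vectors.

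A vector $\alpha\ge0$ is *feasible* for $W$ if $\langle\alpha,x\rangle\le W(x)$ for all $x\ge0$. A feasible vector is *tight at* $x$ if equality holds at $x$. The feasible vectors form a convex set. Since $W$ is monotone and positively homogeneous,

$$x_iW(e_i)\le W(x)\qquad\text{for all }i.\tag{1}$$

Define matrices $M_t^{oa}(s,s')=P_t(o\mid s)P_t(s'\mid s,a)$ and operators

$$(T_tW)(x)=\langle u_t,x\rangle+\sum_{o\in O}\max_{a\in A}W(xM_t^{oa}).$$

Let $V_{k+1}(x)=\langle u_{k+1},x\rangle$ and $V_t=T_tV_{t+1}$. Dynamic programming gives $\mathrm{EU}(\mathcal L)=V_1(\pi)$, and this value is attained by a pure strategy (Smallwood and Sondik 1973).

**Lemma 1** *If $W$ is a value function, so is $T_tW$. If $W\le cW'$ with $c\ge1$, then $T_tW\le c\,T_tW'$.*

**Proof:** The function $T_tW$ is given by the vectors

$$u_t+\sum_o M_t^{oa_o}\alpha_o,\tag{2}$$

where each $a_o$ is an action and each $\alpha_o$ is one of the vectors defining $W$. The second statement holds because $\langle u_t,x\rangle\ge0$. •

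## 3 The worst case of the delayed-state bounds

Call a stage $t\in\{1,\dots,k\}$ a *cut* if $m+1$ divides $t$. There are $r=\lfloor k/(m+1)\rfloor$ cuts.

**Theorem 1** *Every POMDP with non-negative utilities satisfies $\mathrm{EU}(\mathcal L^m)\le n^r\,\mathrm{EU}(\mathcal L)$. For all $n\ge3$ and $0\le m\le k$, there is such a POMDP, with $n-1$ actions and stage-dependent tables, for which $\mathrm{EU}(\mathcal L^m)=1$ and $\mathrm{EU}(\mathcal L)=(n-1)^{-r}$.*

**Proof:** Let $\tau(t)$ be the largest multiple of $m+1$ that does not exceed $t$. Form $\mathcal L'$ from $\mathcal L$ by adding arcs from $s_1,\dots,s_{\tau(t)}$ into $d_t$, for every $t$. Since $\tau(t)\ge t-m$, this is a covering of $\mathcal L^m$.

In $\mathcal L'$ nothing is forgotten, and states are disclosed only at cuts. Once $s_t$ is disclosed, the earlier history has no bearing on the rest of the problem. Hence $\mathrm{EU}(\mathcal L')=V'_1(\pi)$, where $V'_{k+1}=V_{k+1}$ and

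$$V'_t(x)=\begin{cases}\sum_i x_i\,(T_tV'_{t+1})(e_i)&\text{if }t\text{ is a cut},\\ (T_tV'_{t+1})(x)&\text{otherwise.}\end{cases}$$

By (1), $V'_t\le n\,T_tV'_{t+1}$ at a cut. Lemma 1 now gives $V'_1\le n^rV_1$, which proves the first statement.

For the second, take states $0,\dots,n-1$, actions $1,\dots,n-1$ and a single observation. State $0$ is absorbing. The only utility is a terminal reward of $1$ in the non-zero states. For $j=1,\dots,r$, unless the process has been absorbed, the state at stage $j(m+1)-m$ is drawn uniformly from $1,\dots,n-1$. It stays fixed up to stage $j(m+1)$, where the process is absorbed unless the decision equals the state. No other transitions occur.

In $\mathcal L^m$ the agent learns each of these $r$ states just in time. In $\mathcal L$ it must guess them all. •

## 4 Bounds with the square root of the ratio

The proof of Theorem 1 loses a factor $n$ at each cut by replacing a value function with a linear function. We now replace it with the maximum of $n+1$ linear functions and lose only about $\sqrt n$.

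### 4.1 Balanced vectors

Let $W$ be a value function, and put $w_i=W(e_i)$ and $I=\{i:w_i>0\}$. Every feasible vector $\beta$ satisfies $\beta_i\le w_i$, so it vanishes outside $I$. For a vector $\alpha$ that is positive on $I$, let $\alpha^{-1}$ have entries $1/\alpha_i$ on $I$ and $0$ elsewhere. Fix an accuracy $\eta$ such that $1/\eta$ is a positive integer.

**Definition 1** A feasible vector $\alpha$ is *balanced* if it is positive on $I$ and $W(\alpha^{-1})\le(1+\eta)n$. The associated *summary* of $W$ is the value function

$$\widehat W(x)=\max\{\langle\alpha,x\rangle,\ w_1x_1,\dots,w_nx_n\}.$$

Thus a summary keeps the best value for each known state, together with one compromise between all states. Balance is a relaxed optimality condition for the product $\prod_{i\in I}\alpha_i$ of Nash (1950). Approximations within about $\sqrt n$ have been obtained for set functions from inscribed ellipsoids (Goemans *et al.* 2009; Badanidiyuru *et al.* 2012). The advantage of a summary here is that it can be computed from evaluations of $W$ and tight vectors alone.

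**Lemma 2** *Every summary satisfies $\widehat W\le W\le\sqrt{(1+\eta)n}\;\widehat W$.*

**Proof:** The first inequality follows from (1) and the feasibility of $\alpha$. For the second, let $\beta$ be tight at $x$. By the Cauchy–Schwarz inequality,

$$W(x)^2\le\Big(\sum_{i\in I}\frac{\beta_i}{\alpha_i}\Big)\Big(\sum_{i\in I}\beta_i\alpha_ix_i^2\Big).$$

The first factor is at most $W(\alpha^{-1})\le(1+\eta)n$. Since $\beta_i\le w_i$, the second is at most $(\max_iw_ix_i)\langle\alpha,x\rangle\le\widehat W(x)^2$. •

A balanced vector is found by repeated averaging. The next lemma is proved in Appendix A.

**Lemma 3** *Let $\theta=\eta/(4n)$ and start from $\alpha=(w_1,\dots,w_n)/n$. While $W(\alpha^{-1})>(1+\eta)n$, take a vector $\beta$ that is tight at $\alpha^{-1}$ and replace $\alpha$ by $(\alpha+\theta\beta)/(1+\theta)$. This process stops at a balanced vector after at most $8\eta^{-2}n\ln n$ replacements.*

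**Example 1** No polynomial number of feasible vectors does much better than a summary. Arrange $n=h^2$ states in a square. The agent is told the row and must name the column, so that $W(x)=\sum_i\max_jx_{ij}$. Taking $x$ to be the indicator of a row shows that a feasible vector $\alpha$ has row sums at most $1$.

Choose a column $f(i)$ uniformly and independently for each row $i$. Since $\exp(y)\le1+2y$ on $[0,1]$, the mean of $\exp(\sum_i\alpha_{i,f(i)})$ is at most $(1+2/h)^h\le\exp(2)$. Given $J$ feasible vectors, there is therefore an $f$ for which each of them has $\sum_i\alpha_{i,f(i)}\le2+\ln J$. Let $x$ be the uniform distribution on the states $(i,f(i))$. Then $W(x)=1$, while none of the $J$ vectors gives more than $(2+\ln J)/\sqrt n$.

### 4.2 Procedure Balanced Summary

The procedure works with the functions $W_{k+1}=V_{k+1}$ and

$$W_t=\begin{cases}\text{a summary of }T_tW_{t+1}&\text{if }t\text{ is a cut},\\ T_tW_{t+1}&\text{otherwise.}\end{cases}\tag{3}$$

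Only $W_{k+1}$ and the summaries are stored. Any other function is evaluated by expanding the operators up to the next stored function. Inserting the maximizing actions and vectors in (2) also yields a tight vector.

> **Input:** LIMID $\mathcal L$ of a POMDP with non-negative utilities; parameters $m$ and $\eta$.
>
> **Output:** A lower and an upper bound for $\mathrm{EU}(\mathcal L)$.
>
> **Initialization:** Store $W_{k+1}$.
>
> For each cut $t$, from the last to the first, do:
>
> 1. Evaluate $W=T_tW_{t+1}$ at $e_1,\dots,e_n$.
> 2. Find a balanced vector for $W$ by Lemma 3.
> 3. Store the resulting summary as $W_t$.
>
> Return $v=W_1(\pi)$ and $((1+\eta)n)^{r/2}\,v$.

**Procedure 1** *Procedure Balanced Summary.*

**Theorem 2** *For a POMDP with non-negative utilities, Procedure 1 has the following properties:*

1. **(Ratio)** $v\le\mathrm{EU}(\mathcal L)\le((1+\eta)n)^{r/2}\,v$. *For $\eta=1/k$ the ratio is less than $2n^{r/2}$.*
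2. **(Running time)** *It computes $v$ in $b^m\,\mathrm{poly}(|\mathcal L|,1/\eta)$ bit operations.*
3. **(Strategy)** *It determines a strategy for $\mathcal L$ with expected utility at least $v$, each decision of which can be computed within the same time bound.*

**Proof:** By Lemma 2, each cut lowers the function in (3) by a factor of at most $\sqrt{(1+\eta)n}$. Lemma 1 then gives $W_1\le V_1\le((1+\eta)n)^{r/2}W_1$. As $(1+1/k)^{k/2}<2$, the first property follows. The running time is verified in Appendix A.

For the third property, let the agent keep the vectors $x_1=\pi$ and $x_{t+1}=x_tM_t^{o_td_t}$, and let $d_t$ maximize $W_{t+1}(x_tM_t^{o_ta})$ over $a$. Let $U_t(x)$ be the unnormalized expected utility that this rule collects from stage $t$ onwards when $x_t=x$. Then $U_{k+1}=W_{k+1}$. If $U_{t+1}\ge W_{t+1}$, and $a_o$ is the action chosen on observing $o$, then

$$U_t(x)=\langle u_t,x\rangle+\sum_oU_{t+1}(xM_t^{oa_o})\ge(T_tW_{t+1})(x)\ge W_t(x).$$

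Hence $U_1(\pi)\ge v$. •

## 5 A limit for all procedures

SETH (Impagliazzo and Paturi 2001) states that for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. By the sparsification lemma of Impagliazzo *et al.* (2001), it has the following equivalent form, which is the one we use.

> For every $\delta>0$ there are constants $\kappa$ and $C$ such that satisfiability of CNF formulas with $N$ variables and at most $CN$ clauses, each with at most $\kappa$ literals, cannot be decided in time $O(2^{(1-\delta)N})$.

**Theorem 3** *Assume SETH. Fix an integer $c\ge1$, a power of two $a\ge2$, and $0<\varepsilon<1/2$. No algorithm running in time $a^{(1-\varepsilon)k/c}\,\mathrm{poly}(|\mathcal L|)$ can distinguish between*

$$\mathrm{EU}(\mathcal L)=1\qquad\text{and}\qquad\mathrm{EU}(\mathcal L)\le n^{-(1/2-\varepsilon)c}$$

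*for POMDPs with $a$ actions and two observations. This holds even if the probability tables are the same at all stages and the only utility is a terminal reward with values $0$ and $1$.*

The proof turns a formula into a game in which the agent enters a truth assignment and then submits to tests. The tests must take few stages compared with the assignment. They must also catch a false assignment except with probability close to $n^{-1/2}$, although all the tester's memory, including its random keys, has to fit in $n$ states.

Below, $\kappa$, $C$, $c$, $a$ and an even integer $M\ge2$ are constants, and $N$ is sufficiently large. We fix a prime $p$ with $N<p\le2N$ and let $F$ be the field with $p$ elements.

### 5.1 From formulas to polynomials

We use the arrangement of Aaronson and Wigderson (2009). Let $h=\lceil\sqrt{CN}\rceil$, and place the clauses in an $h\times h$ array, repeating some if necessary.

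For an assignment $\xi\in\{0,1\}^N$, let $Y_j^\xi\in F[X]$ be the polynomial of degree less than $h$ whose value at $i=1,\dots,h$ is the number of true literals in clause $(i,j)$. These numbers are affine in $\xi$. Hence

$$Y_j^\xi=Y_{j0}+\sum_{i=1}^N\xi_iY_{ji}$$

for polynomials $Y_{ji}$ that can be computed from the formula by interpolation. Put

$$g(y)=\prod_{i=1}^{\kappa}(i-y),\qquad G^\xi=\sum_{j=1}^hg(Y_j^\xi),\qquad Z=\prod_{i=1}^h(X-i).$$

**Lemma 4** *The assignment $\xi$ satisfies the formula if and only if $G^\xi=ZQ$ for some $Q\in F[X]$ of degree less than $\kappa h$.*

**Proof:** The value $G^\xi(i)$ is $\kappa!$ times the number of violated clauses in row $i$. Since $p>\max(\kappa,h)$, it is zero in $F$ exactly when there are none. So $\xi$ satisfies the formula if and only if $Z$ divides $G^\xi$. Finally, $\deg G^\xi<\kappa h$. •

### 5.2 Sharing keys along a tree

A test will check the identity $G^\xi=ZQ$ at a secret point $\lambda$. The tester cannot store the $h$ values $Y_j^\xi(\lambda)$. As in streaming verification (Cormode *et al.* 2011), it stores a fingerprint of them, taken at a second secret point $\rho$. Later it announces $\lambda$ and asks the agent for the values.

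Such a test stores three field elements, and the agent can defeat it by guessing either point. This leads only to the exponent $1/3$. To reach $1/2$, we run many tests whose points are derived from a common set of keys.

Take a complete binary tree with $K=2^M$ leaves, numbered from left to right. Its internal nodes lie on levels $1,\dots,M$, with the root on level $1$. Put

$$D=M/2,\qquad\Lambda=DK.$$

Leaf $l$ carries a *key* $f_l$, which is a uniformly random polynomial over $F$ of degree less than $D$. The keys are independent, and together they consist of $\Lambda$ elements of $F$.

An internal node $v$ on level $i$ has $2^{M-i}$ leaves in each of its two subtrees. Let $E_v$ be the extension field of $F$ of degree $2^{M-i}$, identified with $F^{2^{M-i}}$ through a fixed basis. The two points of $v$ are the following elements of $E_v$:

$$\lambda_v=\big(f_l(i)\big)_{l\text{ in the left subtree of }v},\qquad\rho_v=\big(f_l(i)\big)_{l\text{ in the right subtree of }v}.$$

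Let $l(v)$ be the last leaf of the left subtree of $v$. The map $v\mapsto l(v)$ is a bijection from the internal nodes to $\{1,\dots,K-1\}$.

**Example 2** For $M=2$ there are four constant keys. The root has the points $(f_1,f_2)$ and $(f_3,f_4)$. Its left child has the points $f_1$ and $f_2$, and its right child has $f_3$ and $f_4$. Any selection of one point at each of the three nodes involves three of the four keys.

The next lemma shows that this fraction tends to one as the tree gets deeper, even when guesses may depend on earlier keys.

**Lemma 5** *For each internal node $v$, let $B_v\subseteq E_v$ be a fixed set, and let $B'_v\subseteq E_v$ be a set determined by $f_1,\dots,f_{l(v)}$. Suppose that these sets always have at most $H$ elements, where $H\ge1$ is an integer. Then*

$$\Pr\big(\text{for every }v,\ \lambda_v\in B_v\text{ or }\rho_v\in B'_v\big)\le(2H)^K\,p^{-\Lambda\left(1-\frac1{2\sqrt M}\right)}.$$

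**Proof:** Write each set as a list in a fixed order, padded with zeros to length $H$. A *pattern* selects, for every $v$, one of the two sides and one position in the list for that side. There are at most $(2H)^K$ patterns. By the union bound it suffices to fix a pattern and bound the probability that, at every node, the selected point equals the selected list entry.

Read these equalities coordinate by coordinate. A node $v$ on level $i$ prescribes the value $f_l(i)$ for each leaf $l$ in its selected subtree. If this is the left subtree, the prescribed value is a constant. If it is the right subtree, the prescribed value is determined by $f_1,\dots,f_{l(v)}$, and $l(v)<l$. In both cases it is determined by $f_1,\dots,f_{l-1}$.

Let $j_l$ be the number of ancestors of leaf $l$ whose selected subtree contains $l$. These ancestors lie on different levels, so they prescribe $f_l$ at $j_l$ distinct points of $F$. The values of $f_l$ at any $D$ distinct points are independent and uniform. Given $f_1,\dots,f_{l-1}$, the prescriptions for $f_l$ therefore hold with probability at most $p^{-\min(j_l,D)}$. Taking the leaves in order, the probability for the pattern is at most

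$$p^{-\sum_l\min(j_l,D)}.$$

Now walk from the root to a uniformly random leaf $l$. Whatever the pattern, each step enters the selected subtree with conditional probability $1/2$. Thus $J=j_l$ is binomial with parameters $M$ and $1/2$, and has mean $D$ and variance $M/4$. It follows that

$$\frac1K\sum_l\min(j_l,D)=D-\tfrac12\,\mathrm E|J-D|\ \ge\ D-\frac{\sqrt M}{4}=D\Big(1-\frac1{2\sqrt M}\Big).$$

Multiplying by $K$ gives the stated exponent. •

### 5.3 The game

The tester keeps one register $R_v\in E_v$ for each internal node. Each level contributes $K/2$ elements of $F$, so the registers, like the keys, consist of $\Lambda$ elements of $F$.

A *round* has the following steps. The agent sees nothing except the announcements in step 4.

1. Fresh keys are drawn, and every register is set to $R_v=\sum_{j=1}^hY_{j0}(\lambda_v)\rho_v^j$.
2. The agent enters $\xi_1,\dots,\xi_N$. On receiving $\xi_i$, the tester adds $\xi_i\sum_{j=1}^hY_{ji}(\lambda_v)\rho_v^j$ to every $R_v$.
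3. The agent enters the coefficients $Q_0,\dots,Q_{\kappa h-1}\in F$ of a polynomial $Q$. On receiving $Q_i$, the tester adds $Q_i\lambda_v^iZ(\lambda_v)$ to every $R_v$.
4. For $l=1,\dots,K-1$ in turn, the key $f_l$ is announced and the node $v$ with $l(v)=l$ is tested. In this test the agent enters $y_1,\dots,y_h\in E_v$. On receiving $y_j$, the tester subtracts $g(y_j)+y_j\rho_v^j$ from $R_v$.
5. The round is won if all registers are zero.

**Lemma 6** *If the formula is satisfiable, the agent can win a round with certainty. If it is not, every strategy wins with probability at most*

$$p^{-\Lambda\left(1-\frac2M-\frac1{2\sqrt M}\right)}.$$

**Proof:** The final content of $R_v$ is $\Psi_v(\rho_v)$, where

$$\Psi_v(X)=Z(\lambda_v)Q(\lambda_v)-\sum_{j=1}^hg(y_j)+\sum_{j=1}^h\big(Y_j^\xi(\lambda_v)-y_j\big)X^j\tag{4}$$

and $y_1,\dots,y_h$ are the elements entered in the test of $v$.

Suppose the formula is satisfiable. The agent enters a satisfying $\xi$ and the quotient $Q=G^\xi/Z$. When $v$ is tested, all keys in its left subtree have been announced, so the agent knows $\lambda_v$. It enters $y_j=Y_j^\xi(\lambda_v)$, and $\Psi_v$ is then the zero polynomial.

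Suppose the formula is unsatisfiable. It suffices to consider a pure strategy. Then $\xi$ and $Q$ do not depend on the keys, and $\Psi_v$ is determined by $f_1,\dots,f_{l(v)}$. By Lemma 4, the polynomial $ZQ-G^\xi$ is non-zero. Let $B_v$ be its set of roots in $E_v$. Let $B'_v$ be the set of roots of $\Psi_v$ in $E_v$ if $\Psi_v\ne0$, and the empty set otherwise. Both sets have at most $H=(\kappa+1)h$ elements.

Assume that the round is won, and consider a node $v$. If $\Psi_v\ne0$, then $\rho_v\in B'_v$. If $\Psi_v=0$, then the non-constant terms of (4) give $y_j=Y_j^\xi(\lambda_v)$ for all $j$. The constant term then gives $(ZQ-G^\xi)(\lambda_v)=0$, so $\lambda_v\in B_v$.

Lemma 5 therefore bounds the probability of winning. Since $H=O(\sqrt N)$, we have $2H\le p$, and so $(2H)^K\le p^K=p^{2\Lambda/M}$. •

As in Lusena *et al.* (2001), we chain several copies. The full game has $c$ rounds, and the reward is $1$ if all are won and $0$ otherwise. Its encoding is given in Appendix B.

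**Lemma 7** *The full game can be written, in time polynomial in $N$, as a POMDP of the kind described in Theorem 3, with*

$$k=\frac{cN}{\log_2a}+O(\sqrt N\log N),\qquad n\le p^{2\Lambda(1+1/M)}.$$

**Proof (Theorem 3):** Take $\kappa$ and $C$ from SETH with $\delta=\varepsilon/2$. Choose the even integer $M$ so large that

$$\frac{1-\frac2M-\frac1{2\sqrt M}}{2\left(1+\frac1M\right)}\ \ge\ \frac12-\varepsilon .$$

Given a formula, construct the POMDP of Lemma 7. If the formula is satisfiable, then $\mathrm{EU}(\mathcal L)=1$. If it is not, then each round is won with conditional probability at most $n^{-(1/2-\varepsilon)}$, whatever happened in the earlier rounds. This follows from Lemmas 6 and 7, because the keys are fresh. Hence $\mathrm{EU}(\mathcal L)\le n^{-(1/2-\varepsilon)c}$.

An algorithm as in the theorem would thus decide satisfiability in time

$$a^{(1-\varepsilon)k/c}\,\mathrm{poly}(N)=2^{(1-\varepsilon)N+o(N)}=O(2^{(1-\delta)N}),$$

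contrary to SETH. •

### 5.4 The exact exponent

For $\gamma>0$, let $\mu(\gamma)$ be the infimum of all $\mu\geq0$ with the following property. Some algorithm running in time $b^{\mu k}\,\mathrm{poly}(|\mathcal L|)$ computes, for every POMDP with non-negative utilities, a number $v$ with $v\le\mathrm{EU}(\mathcal L)\le n^\gamma v$.

**Corollary 1** *Suppose that $2\gamma$ is not an integer. Then $\mu(\gamma)\le1/\lceil2\gamma\rceil$, and under SETH equality holds.*

**Proof:** Put $c=\lceil2\gamma\rceil$, so that $(c-1)/2<\gamma<c/2$. Apply Procedure 1 with $m=\lfloor k/c\rfloor$, which gives $r\le c-1$. Choose a constant $\eta$ with $(1+\eta)^{(c-1)/2}\le2^{\gamma-(c-1)/2}$. Since $n\ge2$, the ratio in Theorem 2 is at most $n^\gamma$. Hence $\mu(\gamma)\le1/c$.

Suppose that some algorithm attains an exponent $\mu<1/c$. Choose a rational $\varepsilon>0$ with $(1/2-\varepsilon)c>\gamma$ and $\mu<(1-\varepsilon)/c$. Then choose a power of two $a$ so large that $(2a)^\mu\le a^{(1-\varepsilon)/c}$. The instances of Theorem 3 have $b=2a$, so the algorithm runs within the time considered there. It returns $v\ge n^{-\gamma}$ in the first case and $v\le n^{-(1/2-\varepsilon)c}<n^{-\gamma}$ in the second. This contradicts Theorem 3. •

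## 6 Conclusion

### 6.1 Comparison of the procedures

The table shows the exponent $\mu$ in the running time $b^{\mu k}$ with which a ratio $n^\gamma$ is guaranteed for all POMDPs with non-negative utilities.

| Range of $\gamma$ | Delayed-state bounds | Procedure 1 | Best possible under SETH |
|---|---|---|---|
| $(0,\frac12)$ | $1$ | $1$ | $1$ |
| $(\frac12,1)$ | $1$ | $1/2$ | $1/2$ |
| $(1,\frac32)$ | $1/2$ | $1/3$ | $1/3$ |
| $(\frac32,2)$ | $1/2$ | $1/4$ | $1/4$ |
| $(2,\frac52)$ | $1/3$ | $1/5$ | $1/5$ |

At a jump $\gamma=c/2$, Procedure 1 attains the smaller exponent $1/(c+1)$ if the ratio may exceed $n^\gamma$ by any fixed factor greater than one.

These are worst-case statements. On a particular problem the delayed-state bound may be much tighter than the upper bound of Procedure 1. Both take time $b^m$ up to polynomial factors, so one can compute both and keep the smaller.

### 6.2 Future work

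Our hard instances have two observations, and Corollary 1 uses instances with many actions. The best dependence on $|O|$ for a fixed number of actions is not determined. The announcements in the game are essential to the proof, so the exponent for problems without observations also remains open. Finally, it would be useful to have a counterpart of the balanced summary for the coverings that Nilsson and Höhle construct for general LIMIDs.

## Appendix A

The analysis of the iteration follows the potential argument that Khachiyan (1996) used for rounding polytopes.

**Proof (Lemma 3):** By (1), each vector $w_ie_i$ is feasible, and hence so is the starting vector. Every later iterate is a convex combination of feasible vectors and is positive on $I$. So the process can only stop at a balanced vector.

Let $\Phi=\sum_{i\in I}\ln\alpha_i$. Initially $\alpha_i=w_i/n$, and always $\alpha_i\le w_i$. The total increase of $\Phi$ is therefore at most $n\ln n$.

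In a replacement, the numbers $z_i=\beta_i/\alpha_i$, $i\in I$, are non-negative and have sum greater than $(1+\eta)n$. The increase of $\Phi$ is

$$\sum_{i\in I}\ln(1+\theta z_i)-|I|\ln(1+\theta)\ \ge\ \ln\Big(1+\theta\sum_{i\in I}z_i\Big)-n\theta\ \ge\ \ln\Big(1+\frac{\eta(1+\eta)}4\Big)-\frac\eta4.$$

Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, and $\eta\le1$, this is at least $\eta^2/4-\eta^2(1+\eta)^2/32\ge\eta^2/8$. •

**Proof (running time in Theorem 2):** An evaluation expands at most $m+1$ operators and ends at a function given by at most $n+1$ vectors. Together with a tight vector, it takes $b^{m+1}\mathrm{poly}(n)$ arithmetic operations, and $b$ is polynomial in $|\mathcal L|$. By Lemma 3, each cut needs $O(\eta^{-2}n\ln n)$ evaluations. It remains to bound the lengths of the numbers.

Let $\Delta_0$ be a common denominator of the input entries, of polynomial length. Suppose that the vectors of the next stored function have the common denominator $\Delta$. By (2), all tight vectors computed at the current cut, and the numbers $w_i$, have the common denominator $\Delta\Delta_0^{2(m+1)}$. This does not depend on the point of evaluation, which only selects actions and vectors.

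A replacement has the form $\alpha\leftarrow((4n/\eta)\alpha+\beta)/(4n/\eta+1)$. After $j$ replacements, $\alpha$ and the $w_i$ therefore have the common denominator

$$\Delta\,\Delta_0^{2(m+1)}\,n\,(4n/\eta+1)^j.$$

Each cut thus adds only polynomially many bits to the denominator. All entries of stored vectors are at most $\sum_t\max_su_t(s)$, since $W_t\le V_t$, and the same bound holds for the iterates. Consequently the stored vectors, the points $\alpha^{-1}$ and all numbers arising in the evaluations have length polynomial in $|\mathcal L|$ and $1/\eta$.

The vectors $x_t$ of the strategy are products of $\pi$ with at most $k$ matrices $M_t^{oa}$, so they also have polynomial length. Each decision needs $|A|$ evaluations. •

## Appendix B

**Proof (Lemma 7):** An action is a string of $\log_2a$ bits, and an observation is one bit. There is one absorbing failure state. Every other state consists of a stage number in $\{1,\dots,k+1\}$, the keys, the registers and a buffer. The process starts with stage number $1$ and all other components zero.

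Steps 1 and 5 of a round take one stage each. A lost round leads to the failure state. Step 2 takes $\lceil N/\log_2a\rceil$ stages, with each action supplying the next bits of $\xi$.

In steps 3 and 4, an element of a field $E$ is entered as $\lceil\log_2|E|\rceil$ bits, using the first bit of each action. These bits are collected in the buffer and decoded by a fixed map onto $E$. The registers are then updated and the buffer is cleared. A key is announced through the observations, one bit per stage, and actions are ignored meanwhile. At all other stages, and in the failure state, the observation is $0$.

Steps 3 and 4 involve $O(h)$ field elements of $O(\log N)$ bits each, because $M$ is a constant. This gives the stated value of $k$.

Each update depends only on the current state and action, and each observation only on the current state. The formula enters through the fixed polynomials $Y_{ji}$, which are built into the transition table. Since the stage number is part of the state, the same tables serve at all stages. States with stage number $k+1$ are absorbing. The terminal reward is $0$ in the failure state and $1$ elsewhere.

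The keys take $p^\Lambda$ values, and so do the registers. The largest field has $p^{K/2}$ elements, so the buffer takes at most $2p^{K/2}$ values. Since $k=O(N)$, $p>N$ and $K\ge4$, for large $N$ we have

$$n\le1+2(k+1)\,p^{2\Lambda+K/2}\le p^{2\Lambda+K}=p^{2\Lambda(1+1/M)}.$$

This is polynomial in $N$. The prime and the extension fields can be found by exhaustive search in polynomial time. Every table entry is $0$, $1$ or $p^{-\Lambda}$, and can be computed in polynomial time. •
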